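# The minimax limits of adjusting surveys for higher-order interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survey respondents can differ from the population along interactions of many covariates, and the interactions usually outnumber the respondents. Multilevel calibration and outcome modelling are designed for this situation. We ask how much of the bias any method can remove. We assume that the population table is known and comparable to a product distribution, that response probabilities are arbitrary subject to overlap, and that the outcome's interactions decay with their order at any prescribed rate. Away from a critical window of sample sizes, we determine the minimax error up to constant factors. It is an explicit optimization over sequences of interaction orders, and one set of weights that ignores the outcomes attains it. For an outcome of fixed order with $p$ interaction terms and $n$ respondents, the population mean can be estimated consistently if and only if $p\le n^{1+o(1)}$. Beyond that point the error rises in steps, located at $p=n^{1+1/r}$ for $r=1,2,\ldots$. Non-negative weights can miss the optimal error by a power of $n$. The main ingredient is a lower bound that hides the bias behind a chain of interactions.

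## 1 Introduction

A poll of two thousand people can be raked to the margins of eight demographic variables, but it cannot be post-stratified on their joint distribution. Ben-Michael, Feller and Hartman (2021) face this situation in their study of the 2016 U.S. election. Their 2,062 respondents must represent 12,347 cells, and interactions such as education by race by region are thought to drive the bias. They propose *multilevel calibration*, which balances margins exactly and interactions approximately. They also propose *double regression with post-stratification* (DRP), which corrects the remaining imbalance with an outcome model. Their asymptotic theory needs fewer cells than respondents, and they leave the removal of this restriction open.

Behind both proposals lies a question that does not refer to any method. When interactions outnumber respondents, how much of the bias they cause can be removed? The answer determines whether outcome models can improve on weights, and whether the usual ban on negative weights is costly.

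We answer this question in the minimax sense. First, we prove a lower bound for all estimators, including DRP with any outcome model. Second, we show that closed-form weights, which we call *sequential calibration* weights, attain the bound up to a constant. The constant does not depend on how fast the interactions decay, and it stays bounded as selection becomes weak. Third, we show that non-negative weights cannot do the same.

The weights are a sample-split form of the higher-order bias corrections of Robins et al. (2008, 2017). Our main contribution is the matching lower bound. It shows that corrections of every finite order are needed in some regime, and it identifies the interaction order that each correction should use.

Section 2 gives the model and reviews earlier work. Section 3 constructs the weights, and Section 4 states the main theorem. Section 5 treats non-negative weights, and Section 6 discusses limitations. All proofs are in the appendix.

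### 1.1 An example: two-way interactions

Suppose the outcome has main effects and two-way interactions among $d$ covariates, and write $d^2=n^\tau$. Let $\rho\in(0,1)$ measure the strength of selection, so that the unweighted mean has worst-case bias of order $\rho$. For fixed $\rho$ and large $n$, Corollary 1 gives the following.

| Number of interactions, $n^\tau$ | Order of the best possible error |
|---|---|
| $\tau<1$ | $n^{-1/2}$ |
| $\tau=1$ | tends to zero |
| $1+\frac1r<\tau<1+\frac1{r-1}$, $r\ge 3$ | $\rho^r$ |
| $\frac32<\tau<2$ | $\rho^2$ |
| $\tau>2$ | $\rho$ |

Consistency thus requires nearly one respondent per interaction, although the target is a single number and the whole population table is known.

## 2 Background and setup

### 2.1 Notation and estimands

A cell is a vector $x$ of $d$ categorical covariates, each with at least two levels. The population distribution $P$ of the cells is known. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$. Let $V_k$ be the span of the functions that depend on at most $k$ covariates, and let $\Pi_k$ be the orthogonal projection onto $V_k$. Balancing all interactions up to order $k$ means balancing $V_k$.

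**Assumption 1 (Population).** For a constant $B$, there is a product distribution $P_0$ whose one-way probabilities are all at least $1/B$ and for which $B^{-1}\le P(x)/P_0(x)\le B$.

It follows that $\dim V_k\le (Bd)^k$. Hypercontractivity on product spaces (O'Donnell, 2014, Theorem 10.21) gives, under $P_0$ and hence under $P$,

$$\|g\|_{L^l}\le C(B,k,l)\,\|g\|_{L^2}\qquad\text{for all } g\in V_k,\ l\ge2. \tag{1}$$

We treat the population as large and observe $n$ independent respondents $(X_i,Y_i)$. The cell $X_i$ has distribution $q(x)P(x)$, where $q(x)$ is the response probability in cell $x$ divided by the overall response rate. Outcomes are missing at random, so $Y$ given $X$ has the same law among respondents as in the population. The cell means and the estimand are

$$f(x)=\mathbb E[Y\mid X=x],\qquad \mu=\sum_x P(x)f(x).$$

**Assumption 2 (Response and outcome).** For given $\Gamma\in(1,B]$ and $1\ge\theta_0\ge\theta_1\ge\dots\ge\theta_d=0$,

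$$\Gamma^{-1}\le q\le\Gamma,\qquad \mathbb E_P Y^4\le1,\qquad \|f-\Pi_kf\|\le\theta_k\ \text{ for all }k.$$

The sequence $\theta$ expresses the premise of multilevel calibration that higher-order interactions are weaker. We measure the strength of selection by

$$\rho=\frac{\Gamma^2-1}{\Gamma^2+1}=\tanh(\log\Gamma).$$

All of $d$, $P$, $\Gamma$ and $\theta$ may change with $n$. Our object is the minimax error

$$\mathcal R=\inf_{\hat\mu}\ \sup\ \{\mathbb E(\hat\mu-\mu)^2\}^{1/2}.$$

Here $P$ is fixed and the supremum is over all response mechanisms and outcome laws satisfying Assumption 2.

### 2.2 Review: limits of non-response adjustment

If $q$ were known, inverse probability weighting would have error $O(n^{-1/2})$ for any number of cells. Every obstruction therefore comes from not knowing $q$, as in Robins and Ritov (1997). This separates our problem from minimax analyses that condition on the sampled covariates, such as Armstrong and Kolesár (2021). For cells with no interaction structure, Zeng et al. (2024) find the minimax rate up to logarithmic factors. Celentano and Wainwright (2023) obtain consistent estimates with proportionally many Gaussian covariates by modelling the response mechanism.

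Higher-order influence functions (Robins et al., 2008, 2017) reduce bias through a series of corrections. The accompanying lower bounds for smooth models (Robins et al., 2009) match the variance of a second-order correction. With $p$ basis functions this is $p/n^2$, which would suggest that consistency is possible until $p$ reaches $n^2$. Aronow and Lopatto (2026) recently found the minimax exponent for a related problem, variance estimation with a smooth regression and a rough design density in fixed dimension.

The closest result to ours is due to Kong and Valiant (2018). They estimate the noise variance of a $p$-dimensional linear model with unknown, well-conditioned covariance. They show that the sample size needed is a power of $p$ whose exponent tends to one as the required accuracy increases. Their hard instances have Gaussian covariates, which need not have bounded density relative to a known population. In our problem that overlap constraint must hold, the regressors are dependent products of a much smaller number of variables, and there is a hierarchy of orders. We know of no earlier lower bound for non-response adjustment that matches the corrections of every order up to constants.

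## 3 Sequential calibration: correcting imbalance in stages

### 3.1 The weights

Choose interaction orders $k_1,\dots,k_S$ and disjoint folds of respondents $I_0,\dots,I_S$, of sizes $n_0,\dots,n_S$. Put $b=2\Gamma/(\Gamma^2+1)$, so that $|1-bq|\le\rho$. Respondent $i\in I_j$ receives the weight

$$\gamma_i=b\,w_j(X_i)/n_j.$$

Here $w_0=1$, and $w_s$ is the unique element of $V_{k_s}$ with

$$\langle w_s,g\rangle=\langle w_{s-1},g\rangle-\sum_{i\in I_{s-1}}\gamma_i\,g(X_i)\qquad\text{for all }g\in V_{k_s}. \tag{2}$$

Unused respondents get weight zero, and the estimator is $\hat\mu=\sum_i\gamma_iY_i$.

When the orders are non-increasing, the right side of (2) is the imbalance in $g$ left by all earlier folds. Each fold is therefore asked to repair the imbalance of its predecessors. The weights do not use the outcomes, and they can be negative.

### 3.2 Estimation error

**Proposition 1.** Under Assumptions 1 and 2, if every $k_s\le K$, then for a constant $C=C(B,K)$,

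$$|\mathbb E\hat\mu-\mu|\le\sum_{s=1}^S\rho^s\theta_{k_s}+\rho^{S+1},\qquad 
\operatorname{Var}\hat\mu\le C\sum_{j=0}^S\frac1{n_j}\prod_{s=1}^j\Big(\rho^2+\frac{Cd^{k_s}}{n_{s-1}}\Big).$$

Interactions omitted at stage $s$ contribute to the bias with a factor $\rho^s$, so later stages can use lower orders. A stage with many fewer interactions than respondents costs almost nothing. A stage with many more multiplies the variance bound by about $d^{k_s}/n$.

## 4 The minimax error

### 4.1 Main result

Let $k_*$ be the highest order at which respondents outnumber interactions. We exclude the window in which the two counts are nearly equal.

**Assumption 3.** For some $\epsilon\in(0,1)$ and an integer $k_*\ge0$, we have $d^{k_*}\le n^{1-\epsilon}$ and $d^{k_*+1}\ge n^{1+\epsilon}$.

If $d=n^{a}$, this holds whenever $1/a$ is not an integer. Define

$$\Psi=\min_{r\ge0}\ \min_{k_*<k_1,\dots,k_r\le d}\ \max\left\{\rho\,\theta_{k_1},\ \dots,\ \rho^r\theta_{k_r},\ \ \rho^{r+1}\theta_{k_*},\ \ \frac1{\sqrt n}\prod_{s=1}^r\sqrt{\frac{d^{k_s}}n}\right\}. \tag{3}$$

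**Theorem 1.** Under Assumptions 1–3, for all sufficiently large $n$,

$$c\,\Psi\le\mathcal R\le C\,\Psi .$$

The constants $c,C>0$ and the threshold for $n$ depend only on $B$ and $\epsilon$. The upper bound is attained by sequential calibration with the orders that minimize (3), followed by $O(\log n)$ stages of order $k_*$.

In this model, then, no outcome model improves on a single set of weights by more than a constant factor.

The best sequence can mix orders. Take $d=n^{0.3}$, so that $k_*=3$, and take $\rho=n^{-0.05}$ and $(\theta_3,\theta_4,\theta_5)=(1,\rho,0)$. Then $\Psi=n^{-0.15}$, attained by one stage of order five followed by one of order four. Repeating any single order in (3) gives at best $n^{-0.1}$.

### 4.2 A chain of hidden interactions

The lower bound comes from the following statement.

**Proposition 2.** Let Assumptions 1 and 2 hold. Let $r$ and $k_1,\dots,k_r$ lie in $\{1,\dots,K\}$, with $d^{k_s}\ge n^{1+\epsilon}$ for every $s$. For all sufficiently large $n$,

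$$\mathcal R\ge c\,\min\left\{\rho\,\theta_{k_1-1},\ \dots,\ \rho^r\theta_{k_r-1},\ \ \frac1{\sqrt n}\prod_{s=1}^r\sqrt{\frac{d^{k_s}}n}\right\}. \tag{4}$$

The constant $c>0$ and the threshold for $n$ depend only on $B$, $\epsilon$ and $K$.

The construction uses scores $h_1,\dots,h_r$, where $h_s$ is a normalized random combination of interactions of order $k_s$. Selection shifts the mean of $h_1$ and correlates each score with its neighbours, all by amounts of order $\rho$. The regression is linear in the scores. Its coefficients are chosen so that, among respondents, the outcome has mean zero and is correlated with $h_r$ alone. The population mean is not zero, but its sign can be recovered only by following the whole chain from $h_1$ to $h_r$. Link $s$ is hidden in a space of dimension about $d^{k_s}$, and this weakens the evidence by a factor $\sqrt{n/d^{k_s}}$.

We calculate exactly for a Gaussian selection mechanism, which violates overlap. We then replace it, one respondent at a time, by a mechanism that satisfies overlap and has the same low-degree moments.

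Several devices are borrowed. The tridiagonal chain is adapted from lower bounds in convex optimization (Nesterov, 2004). The replacement is Lindeberg's method. Matching Gaussian moments by a correction on a bounded set appears in Diakonikolas, Kane and Stewart (2017).

### 4.3 Consistency and root-$n$ estimation

**Corollary 1.** Let Assumptions 1 and 2 hold with $\Gamma$ fixed. Fix $K\ge1$, and let $\theta_k=1$ for $k<K$ and $\theta_k=0$ for $k\ge K$. Write $d^K=n^{\tau_n}$.

(a) $\mathcal R\to0$ if and only if $\limsup\tau_n\le1$. If $\limsup\tau_n<1$, then $\mathcal R\asymp n^{-1/2}$.

(b) Suppose $\tau_n\to\tau\in(1+\frac1r,\,1+\frac1{r-1})$ for an integer $r\ge1$, where $1/0=\infty$. Then $c\rho^r\le\liminf\mathcal R\le\limsup\mathcal R\le\rho^r$, with $c=c(B,K,r)>0$.

**Corollary 2.** Under Assumptions 1–3, $\mathcal R=O(n^{-1/2})$ if and only if $\rho\,\theta_{k_*}=O(n^{-1/2})$. If $\Gamma$ is fixed, then $\mathcal R\asymp n^{-1/2}+\theta_{k_*}$.

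Corollary 2 replaces the restriction on the number of cells by a necessary and sufficient condition for the root-$n$ rate. The number of cells may be exponential in a power of $n$. What matters is the size of the interactions beyond order $k_*$.

## 5 Comparison to non-negative calibration weights

Raking, and multilevel calibration with a lower limit of zero, produce non-negative weights that sum to one after normalization. Such weights cannot obtain the gains of the higher stages in (3).

**Proposition 3.** Let Assumptions 1–3 hold with $\rho\ge n^{-\epsilon/4}$. Let $\gamma_1,\dots,\gamma_n$ be any non-negative functions of $(X_1,\dots,X_n)$ that sum to one. For all sufficiently large $n$, the worst-case bias of $\sum_i\gamma_iY_i$ is at least $c\,\rho\,\theta_{k_*}$, where $c=c(B,\epsilon)>0$.

In the example of Section 1.1, take $d^2=n^{5/4}$ and $\rho=n^{-1/16}$. All such weights have worst-case error of order at least $n^{-1/16}$, the same as the unweighted mean. The minimax error is of order $n^{-3/16}$. Ben-Michael, Feller and Hartman observe that DRP lets the implied weights extrapolate. Proposition 3 shows that an optimal weighting method may have to do so.

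## 6 Discussion

Theorem 1 gives the best possible trade-off between the bias from omitted interactions and the variance from adjusting for them. It has several limitations.

First, its constants deteriorate as $\epsilon\to0$, and it does not give the rate when some $d^k$ is close to $n$. It is an asymptotic statement and does not supply numerical guidance for a survey with eight covariates.

Second, the weights use $\Gamma$ and $\theta$. We have not studied how to choose them from the data.

Third, the response mechanism is unrestricted apart from overlap. A correct response model, or sparsity of the interactions, can permit faster rates. Assumption 1 also excludes strongly dependent populations, although Proposition 1 needs only the dimension bound and (1) with $l=4$.

Finally, the hard instances have real-valued outcomes. If $\theta_k\ge n^{-1/2}$ for all $k<d$, the lower bound also holds for binary outcomes up to a factor $n^{-\eta}$, for any $\eta>0$. This is shown at the end of the appendix.

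## Appendix A: Proofs and derivations

For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm. Constants $c,C$ depend only on $B$, $\epsilon$, $K$ and any displayed subscript.

### A.1 Proof of Proposition 1

Put $u=1-bq$, so $|u|\le\rho$. Define non-random functions by the backward recursion

$$G_S=0,\qquad F_j=(1-u)f+uG_j,\qquad G_{j-1}=\Pi_{k_j}F_j .$$

Since $f-F_j=u(f-G_j)$ and $\|f\|\le1$,

$$\|f-F_S\|\le\rho,\qquad \|f-F_{j-1}\|\le\rho\,(\theta_{k_j}+\|f-F_j\|).$$

Hence $\|f-F_0\|\le\sum_s\rho^s\theta_{k_s}+\rho^{S+1}$, and $\|G_j\|\le1/(1-\rho)\le C$ for all $j$.

Let

$$N_j=\sum_{i\in I_j}\gamma_i\{Y_i-G_j(X_i)\}-\langle w_j,F_j-G_j\rangle .$$

Applying (2) with $g=G_j$ gives $N_j=\sum_{i\in I_j}\gamma_iY_i+\langle w_{j+1},F_{j+1}\rangle-\langle w_j,F_j\rangle$, where the middle term is absent for $j=S$. Thus $\sum_jN_j=\hat\mu-\langle1,F_0\rangle$.

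Because $F_j-G_j=bq(f-G_j)$, each $N_j$ has mean zero given the earlier folds. The bias is therefore $\langle 1,F_0-f\rangle$, which proves the first claim. By Cauchy–Schwarz and (1), the conditional variance of $N_j$ is at most

$$\frac{\Gamma}{n_j}\,\mathbb E_P\big[w_j(X)^2\{Y-G_j(X)\}^2\big]\le \frac{C\|w_j\|^2}{n_j}.$$

It remains to bound $\mathbb E\|w_j\|^2$. Let $e$ run through an orthonormal basis of $V_{k_s}$, and condition on the folds before $I_{s-1}$. By (2), $\langle w_s,e\rangle$ has mean $\langle uw_{s-1},e\rangle$. Its variance is at most $\Gamma\|w_{s-1}e\|^2/n_{s-1}\le C\|w_{s-1}\|^2/n_{s-1}$. Summing over $e$ and using Bessel's inequality gives

$$\mathbb E\|w_s\|^2\le(\rho^2+Cd^{k_s}/n_{s-1})\,\mathbb E\|w_{s-1}\|^2 .$$

The $N_j$ are uncorrelated, so the variance bound follows. ∎

### A.2 The construction for Proposition 2

Let $T$ be the minimum in (4), which we may assume is positive. Set $\delta=c_1\rho$ and $t=c_2T$. We first choose $c_1<1$ so that every smallness requirement on $\delta$ below holds. We then choose a small $c_2\le c_1^K$, so that

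$$t\delta^{-s}\le c_2c_1^{-K}\theta_{k_s-1}\le1\qquad(1\le s\le r). \tag{5}$$

The constants $C$ below do not depend on $c_1$ or $c_2$. Throughout, $n$ is large, and hence so is $d\ge n^{1/K}$.

**Features.** Let $z_j$ be the indicator of the first level of covariate $j$, standardized under $P_0$. Then $B^{-1/2}\le|z_j|\le B^{1/2}$. Take $r$ disjoint blocks of $\lfloor d/r\rfloor$ covariates. Let $\phi_s^0(x)$ list all products of $k_s$ distinct $z_j$ from block $s$. Its entries are orthonormal under $P_0$, and its length is $p_s\asymp d^{k_s}$. Define

$$\phi_s=\phi_s^0-\mathbb E_P\phi_s^0,\qquad \nu_s=\frac{|\phi_s|}{\sqrt{p_s}},\qquad \psi_s=\frac{\phi_s}{|\phi_s|},\qquad \sigma_s=\sqrt{\frac n{p_s}}\le Cn^{-\epsilon/2}.$$

Orthonormality and $P\le BP_0$ give $|\mathbb E_P\phi_s^0|\le\sqrt B$. Hence $\kappa^{-1}\le\nu_s\le\kappa$ everywhere, with $\kappa=2B^{K/2}$. By (1), under both $P_0$ and $P$,

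$$\|v\cdot\psi_s\|_{L^l}\le C_l\,|v|/\sqrt{p_s}\qquad\text{for all }v\in\mathbb R^{p_s}. \tag{6}$$

Let $a=(a_1,\dots,a_r)$ have independent components $a_s\sim N(0,I_{p_s})$, and put $h_s(x)=a_s\cdot\psi_s(x)$. For each $x$, the vector $h(x)\in\mathbb R^r$ has the standard Gaussian law, which we denote by $\Phi$. Define the affine function

$$\ell_x(h)=t+t\sum_{s=1}^r(-\delta)^{-s}\nu_s(x)h_s .$$

The cell means will be

$$f_a(x)=\ell_x(h(x))=t+t\sum_{s=1}^r(-\delta)^{-s}\,\frac{a_s\cdot\phi_s(x)}{\sqrt{p_s}}. \tag{7}$$

Their population mean is exactly $t$, and the $s$th summand lies in $V_{k_s}$.

**Gaussian selection.** Put $\Lambda=4\kappa^2+1$ and $\alpha_0=\nu_0=0$, and define

$$\alpha_s=\frac{(1-\Lambda\delta)\nu_s-\delta^2\alpha_{s-1}\nu_{s-1}}{\nu_{s+1}}\qquad(1\le s<r).$$

The function $\alpha_s$ depends only on blocks $1,\dots,s+1$. For small $\delta$, induction gives $|\alpha_s|\le2\kappa^2$.

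Let $A_x$ be the symmetric tridiagonal $r\times r$ matrix with diagonal entries $\Lambda$ and $(s,s+1)$ entry $-\alpha_s(x)$. By diagonal dominance, $I\preceq A_x\preceq2\Lambda I$. With $e_1,\dots,e_r$ the coordinate vectors, set

$$m_x=\delta e_1/\nu_1(x),\qquad\Sigma_x=I-\delta A_x .$$

For $s<r$, the $s$th entry of $\Sigma_x\nabla\ell_x$ is

$$t(-\delta)^{-s}\{-\delta^2\alpha_{s-1}\nu_{s-1}+(1-\Lambda\delta)\nu_s-\alpha_s\nu_{s+1}\}=0.$$

Therefore

$$\ell_x(m_x)=0,\qquad \Sigma_x\nabla\ell_x=\beta(x)e_r,\qquad|\beta(x)|\le Ct\delta^{-r}. \tag{8}$$

Let $q_x(h)$ be the density of $N(m_x,\Sigma_x)$ with respect to $\Phi$. For small $\delta$,

$$\sup_h q_x(h)=\frac{\exp\{m_x'(\delta A_x)^{-1}m_x/2\}}{\sqrt{\det\Sigma_x}}\le2,\qquad|\log q_x(h)|\le C\delta(1+|h|^2).$$

It follows that $\|q_x-1\|_{L^2(\Phi)}\le C\delta$ and $\int\log q_x\,d\Phi\ge-1$.

Let $\omega$ be the density of the sum of independent standard normal and standard Laplace variables. It is symmetric and satisfies $\omega(y-v)\le e^{|v|}\omega(y)$. Put

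$$g_x(h,y)=q_x(h)\,\omega(y-\ell_x(h)).$$

The function $q_x$ is not bounded below. The first lemma repairs this.

**Lemma 1.** Let $L=\lceil4/\epsilon\rceil$. For small $\delta$ there is a function $\tilde g_x(h,y)\ge0$, with $\tilde q_x(h)=\int\tilde g_x(h,y)\,dy$, such that:

(i) $|\tilde q_x-1|\le C\delta\le1/2$;

(ii) $\int y\,\tilde g_x(h,y)\,dy=\tilde q_x(h)\ell_x(h)$, and $\tilde g_x(h,y)\le2\tilde q_x(h)\,\omega(y-\ell_x(h))$;

(iii) for every $y$, the function $(\tilde g_x-g_x)(\cdot,y)$ is orthogonal in $L^2(\Phi)$ to all polynomials of degree at most $2L$.

*Proof.* The monomials $h^\iota$ of degree $|\iota|\le2L+1$ are linearly independent on the unit ball. So there are bounded functions $\zeta_\iota$, supported on that ball, with $\int\zeta_\iota h^{\iota'}d\Phi=\mathbf 1\{\iota=\iota'\}$. For $j\le 2L+1$, let

$$\mathcal T_jF=\sum_{|\iota|\le j}\zeta_\iota\int Fh^\iota\,d\Phi .$$

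Then $\mathcal T_jF$ and $F$ have the same moments up to degree $j$. Define

$$\tilde q_x=1+\mathcal T_{2L+1}(q_x-1),\qquad
\tilde g_x(\cdot,y)=\tilde q_x\,\omega(y-\ell_x)+\mathcal T_{2L}\big[(q_x-\tilde q_x)\,\omega(y-\ell_x)\big].$$

Properties (i) and (iii) follow at once.

The last term integrates over $y$ to $\mathcal T_{2L}[q_x-\tilde q_x]$, and its first moment in $y$ is $\mathcal T_{2L}[(q_x-\tilde q_x)\ell_x]$. Both vanish, because $q_x-\tilde q_x$ has zero moments up to degree $2L+1$. This gives the stated marginal and conditional mean.

By (5), the coefficients of $\ell_x$ are at most $\kappa$ in absolute value. Cauchy–Schwarz therefore bounds the last term in absolute value by

$$C\delta\,\omega(y)\mathbf 1\{|h|\le1\}\le C'\delta\,\omega(y-\ell_x(h)).$$

For small $\delta$ this gives non-negativity and the inequality in (ii). ∎

### A.3 Replacing the selection mechanism

Let $\mathbb E_0$ denote expectation when $X_1,\dots,X_n$ are independent draws from $P$, independent of the Gaussian vector $a$.

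Fix $i$, and let $Q_{is}$ project onto the span of $\{\psi_s(X_j):j\ne i\}$. Condition on all the cells and on $h(X_j)$ for $j\ne i$. The coordinates $h_s(X_i)$ are then independent $N(\xi_{is},1-v_{is})$, where

$$\xi_{is}=(Q_{is}a_s)\cdot\psi_s(X_i),\qquad v_{is}=|Q_{is}\psi_s(X_i)|^2 .$$

Put $\Delta_i=\sum_s(|\xi_{is}|+v_{is})$.

**Lemma 2.** Let $W=\prod_{j\ne i}W_j$, where $W_j\in(0,2]$ is a function of $(X_j,h(X_j))$ with $\mathbb E_0\log W_j\ge-1$. For every $l\ge2$,

$$\mathbb E_0[W\Delta_i^l]\le C_l\,n^{-\epsilon l/2}\,\mathbb E_0W .$$

*Proof.* Neither $W$ nor $Q_{is}$ depends on $X_i$, so we first average over $X_i$. By (6), the $L^l$ norm of $\xi_{is}$ is at most $C_l|Q_{is}a_s|/\sqrt{p_s}$. Expanding in an orthonormal basis of the range of $Q_{is}$ shows that the $L^l$ norm of $v_{is}$ is at most $C_ln/p_s$. The average of $\Delta_i^l$ is thus at most

$$C_ln^{-\epsilon l/2}(1+U/n)^{l/2},\qquad U=\sum_s|Q_{is}a_s|^2.$$

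Given the cells, $U$ is chi-squared with at most $rn$ degrees of freedom, so $\mathbb E_0e^{U/4}\le2^{rn/2}$. Jensen's inequality gives $\mathbb E_0W\ge e^{-n}$, so $W/\mathbb E_0W\le(2e)^n$. Under the law reweighted by $W$, the event $U>ny$ therefore has probability at most $e^{n(C-y/4)}$. Hence $U/n$ has bounded moments of every order under that law. ∎

For $0\le i\le n$, let $\mathbb M_i$ be the finite measure on data sets whose density with respect to $(P\otimes dy)^{\otimes n}$ is

$$\mathbb E_a\prod_{j\le i}\tilde g_{x_j}(h(x_j),y_j)\prod_{j>i}g_{x_j}(h(x_j),y_j).$$

Here $\mathbb E_a$ is the Gaussian expectation over $a$. Write $|\mathbb M_i|$ for the total mass and $\bar{\mathbb M}_i=\mathbb M_i/|\mathbb M_i|$.

The measure $\bar{\mathbb M}_n$ is a mixture of surveys. To see this, let $Z(a)=\sum_xP(x)\tilde q_x(h(x))$, so that $|Z(a)-1|\le C\delta\le1/2$. Let $\mathbb P_a$ be the law of one respondent with density $\tilde g_x(h(x),y)/Z(a)$. Then

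$$\bar{\mathbb M}_n=\int\mathbb P_a^{\otimes n}\,\pi(da), \tag{9}$$

where the prior $\pi$ is the Gaussian law reweighted by $Z(a)^n$. The density of $\pi$ relative to the Gaussian law is at most $3^n$. Under $\mathbb P_a$ the cell means are $f_a$, and the response ratio is $q(x)=\tilde q_x(h(x))/Z(a)\in[1/3,3]$.

**Lemma 3.** $\|\bar{\mathbb M}_n-\bar{\mathbb M}_0\|_1\le C/n$.

*Proof.* Let $H\sim N(\xi,I-\operatorname{diag}v)$ with $v\in[0,1]^r$, and put $\Delta=\sum_s(|\xi_s|+v_s)$. We claim that

$$\int\big|\mathbb E(\tilde g_x-g_x)(H,y)\big|\,dy\le C\Delta^L. \tag{10}$$

For every $h$ we have $\int|\tilde g_x-g_x|\,dy\le4$, which settles the case $\Delta>1/2$.

For $\Delta\le1/2$, expand the Lebesgue density of $H$ in $(\xi,v)$ about zero to order $L-1$. The Taylor polynomial is the standard normal density times a polynomial in $h$ of degree less than $2L$. It contributes nothing, by Lemma 1(iii). The derivatives of order $L$ have uniformly bounded $L^1(dh)$ norms on $\{\Delta\le1/2\}$, so the remainder has $L^1(dh)$ norm at most $C\Delta^L$. This proves (10).

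The densities of $\mathbb M_i$ and $\mathbb M_{i-1}$ differ only in the $i$th factor. Condition on $h(x_j)$ for $j\ne i$, take absolute values, and integrate over the data. By (10) and Lemma 2,

$$\|\mathbb M_i-\mathbb M_{i-1}\|_1\le C\,\mathbb E_0[W\Delta_i^L]\le Cn^{-2}\,\mathbb E_0W,$$

where $W=\prod_{j<i}\tilde q_{X_j}(h(X_j))\prod_{j>i}q_{X_j}(h(X_j))$. Since $\tilde q_x\ge1/2$, we have $\mathbb E_0W\le2|\mathbb M_i|$. Hence

$$\|\bar{\mathbb M}_i-\bar{\mathbb M}_{i-1}\|_1\le2\|\mathbb M_i-\mathbb M_{i-1}\|_1/|\mathbb M_i|\le Cn^{-2}.$$

Summing over $i$ completes the proof. ∎

### A.4 Attenuation along the chain

Let $E_s$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $\psi_s(X_i)\cdot\psi_s(X_j)$. Let $D_1=\operatorname{diag}(1/\nu_1(X_i))$, and let $D_s=\operatorname{diag}(\alpha_{s-1}(X_i))$ for $s\ge2$. The $i$th entry of $D_s$ is bounded and depends only on blocks $1,\dots,s$ of $X_i$.

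**Lemma 4.** Suppose the $X_i$ are i.i.d. with density in $[1/3,3]$ relative to $P$. Then:

(a) $\mathbb E\|E_s\|\le C_\eta n^\eta\sigma_s$ for every $\eta>0$;

(b) $\mathbb E|E_rD_r\cdots E_1D_1\mathbf 1|^2\le Cn\prod_s\sigma_s^2$.

*Proof.* (a) We use the decoupling argument for Gram matrices in Vershynin (2012). For $\mathcal I\subseteq\{1,\dots,n\}$, let $E_s^{\mathcal I}$ keep the entries in rows $\mathcal I$ and columns $\mathcal I^c$, and set the others to zero. Then $E_s$ is four times the average of $E_s^{\mathcal I}$ over all $\mathcal I$.

Given the cells in $\mathcal I^c$, the rows $R_i$ of $E_s^{\mathcal I}$ are independent. By (6), their second-moment matrices have norm at most $C/p_s$ times the norm of the Gram matrix of $\{\psi_s(X_j):j\in\mathcal I^c\}$. The latter norm is at most $1+\|E_s\|$.

For independent random vectors $R_i\in\mathbb R^n$, Theorem 5.1 of Tropp (2016) gives

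$$\mathbb E\Big\|\sum_iR_iR_i'\Big\|\le2\Big\|\sum_i\mathbb ER_iR_i'\Big\|+C\log n\ \mathbb E\max_i|R_i|^2 .$$

By (6), $\mathbb E\max_{i,j}(E_s)_{ij}^2\le C_ln^{2/l}/p_s$ for every $l\ge1$. Taking $l$ large, we obtain

$$(\mathbb E\|E_s\|)^2\le16\max_{\mathcal I}\mathbb E\|E_s^{\mathcal I}\|^2\le C_\eta\sigma_s^2\,(\mathbb E\|E_s\|+n^{2\eta}).$$

Since $\sigma_s\le1$, this implies (a).

(b) Condition on blocks $1,\dots,s-1$ of every respondent. This fixes $v=E_{s-1}D_{s-1}\cdots E_1D_1\mathbf 1$, where $v=\mathbf 1$ if $s=1$. The respondents remain independent. Block $s$ of each has density at most $(3B)^2$ relative to its law under $P_0$, so (6) still applies. We have

$$(E_sD_sv)_i=\psi_s(X_i)\cdot\sum_{j\ne i}v_j(D_s)_{jj}\psi_s(X_j).$$

The vectors $(D_s)_{jj}\psi_s(X_j)$ are independent and have norm at most $C$. By (6), their means have norm at most $C/\sqrt{p_s}$. The sum therefore has expected squared norm at most $C(1+n/p_s)|v|^2$.

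Applying (6) to $X_i$ and summing over $i$ bounds the conditional expectation of $|E_sD_sv|^2$ by $C\sigma_s^2|v|^2$. Iterating over $s$ proves (b). ∎

For a law $\mathbb M$ on data sets, let $\mathbb M^-$ be its image when the sign of every outcome is changed.

**Lemma 5.** For small $c_2$ and large $n$, $\operatorname{TV}(\bar{\mathbb M}_0,\bar{\mathbb M}_0^-)\le1/4$.

*Proof.* Put $\eta=\epsilon/(8K+8)$, and consider the event

$$\|E_s\|\le n^{2\eta}\sigma_s\ \text{ for all }s,\qquad|E_rD_r\cdots E_1D_1\mathbf 1|\le C\sqrt n\prod_s\sigma_s. \tag{11}$$

By (9), Lemma 4 and Markov's inequality, it has probability at least $0.95$ under $\bar{\mathbb M}_n$ for a suitable $C$. By Lemma 3, it has probability at least $0.9$ under $\bar{\mathbb M}_0$. We work under $\bar{\mathbb M}_0$, conditionally on cells that satisfy (11).

Arrange the values $h_s(X_i)$ in a vector $H\in\mathbb R^{rn}$ with $r$ blocks of length $n$. Let $\mathbf E$ be block diagonal with blocks $E_s$, so $\|\mathbf E\|\le1/2$. Let $\mathbf A$ and $\boldsymbol\Sigma=I-\delta\mathbf A$ act on the coordinates of respondent $i$ as $A_{X_i}$ and $\Sigma_{X_i}$. Let $\mathbf m$ collect the vectors $m_{X_i}$.

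The law of $H$ is $N(0,I+\mathbf E)$ reweighted by $\prod_iq_{X_i}(h(X_i))$. It is therefore Gaussian, and its mean $M$ solves

$$\{(I+\mathbf E)^{-1}-I+\boldsymbol\Sigma^{-1}\}M=\boldsymbol\Sigma^{-1}\mathbf m .$$

With $\mathbf u=(I+\mathbf E)^{-1}M$, this gives

$$M=\mathbf m+\boldsymbol\Sigma\mathbf E\mathbf u,\qquad \mathbf u=\mathbf m-\delta\mathbf A\mathbf E\mathbf u. \tag{12}$$

The outcome $Y_i$ is $\ell_{X_i}(h(X_i))$ plus independent noise with density $\omega$. By (8) and the first equation in (12), its conditional mean is

$$\bar y_i=\beta(X_i)\,(E_r\mathbf u_r)_i,$$

where $\mathbf u_r$ is the last block of $\mathbf u$.

For $6\Lambda\delta\le1$, the second equation in (12) gives $\mathbf u=\sum_{j\ge0}(-\delta\mathbf A\mathbf E)^j\mathbf m$. The only non-zero block of $\mathbf m$ is the first, which equals $\delta D_1\mathbf 1$. The matrix $\mathbf A$ is block tridiagonal, with $(s,s-1)$ block $-D_s$. Hence $E_r\mathbf u_r$ is a sum over walks from $1$ to $r$ with steps in $\{-1,0,1\}$.

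The unique shortest walk has $r-1$ steps and contributes $\delta^rE_rD_r\cdots E_1D_1\mathbf 1$.

There are at most $3^j$ walks with $j\ge r$ steps. Each contains $j+1$ factors from $E_1,\dots,E_r$, and each $E_s$ occurs at least once. Together these walks contribute a vector of norm at most

$$\kappa\sqrt n\sum_{j\ge r}\delta^{j+1}(6\Lambda)^j\|\mathbf E\|^{j+1-r}\prod_s\|E_s\|\ \le\ C\delta^r\sqrt n\,\|\mathbf E\|\prod_s\|E_s\|.$$

By (11), $\|\mathbf E\|\prod_s\|E_s\|\le Cn^{2\eta(r+1)-\epsilon/2}\prod_s\sigma_s\le C\prod_s\sigma_s$. Combining these bounds with (8) and the definition of $t$,

$$|\bar y|\le Ct\sqrt n\prod_s\sigma_s\le C'c_2 .$$

The vector $Y-\bar y$ is the sum of an $N(0,I_n)$ vector and an independent symmetric vector. The conditional total variation distance between $Y$ and $-Y$ is therefore at most

$$\operatorname{TV}\big(N(\bar y,I_n),N(-\bar y,I_n)\big)\le|\bar y|.$$

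Thus $\operatorname{TV}(\bar{\mathbb M}_0,\bar{\mathbb M}_0^-)\le0.1+C'c_2\le1/4$ for small $c_2$. ∎

### A.5 Proofs of the main results

**Proof of Proposition 2.** Let $\mathcal A=\{a:|a_s|^2\le4p_s\text{ for all }s\}$. The chi-squared tail bound gives $\pi(\mathcal A^c)\le3^n\sum_se^{-p_s/2}\to0$. We check Assumption 2 for $a\in\mathcal A$.

- The response ratio satisfies $|\log q|\le C\delta\le\rho\le\log\Gamma$ for small $c_1$.
- By (5) and (6), the $s$th summand in (7) has $L^4(P)$ norm at most $\theta_{k_s-1}/r$ for small $c_2$. Hence $\|f_a-\Pi_kf_a\|\le\sum_{s:k_s>k}\theta_{k_s-1}/r\le\theta_k$.
- By the same bound and Lemma 1(ii), $\mathbb E_PY^4\le C_0^4$ for an absolute constant $C_0\ge1$.

After dividing the outcome by $C_0$, both $\mathbb P_a$ and its sign reversal satisfy Assumption 2. Their population means are $t/C_0$ and $-t/C_0$.

Condition $\pi$ on $\mathcal A$. By (9) and Lemmas 3 and 5, the two resulting mixtures are within $1/4+o(1)\le1/2$ in total variation. So under one of them, any estimator errs by at least $t/C_0$ with probability at least $1/4$. Hence $\mathcal R\ge c_2T/(2C_0)$. ∎

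**Proof of Theorem 1.** Assumption 3 gives $d\ge n^{2\epsilon}$. Put $K=\lceil1/\epsilon\rceil$, so that $d^K\ge n^2$ and $k_*<K$. Each factor $d^{k_s}/n$ in (3) is at least $n^\epsilon$, and the choice $r=0$ is allowed. Thus

$$n^{-1/2}\le\Psi\le\max\{\rho\theta_{k_*},n^{-1/2}\}\le1 .$$

*Upper bound.* A minimizer in (3) has $\prod_s(d^{k_s}/n)\le n$, so $r\le K$ and every $k_s\le K$. Let $\bar\rho=(B^2-1)/(B^2+1)$, which bounds $\rho$. Append $O(\log n)$ stages of order $k_*$, enough that $\bar\rho^{S+1}\le n^{-1/2}$. Use the fold sizes $n_j=\lfloor n/\{(j+1)(j+2)\}\rfloor$, which sum to at most $n$.

By Proposition 1, the bias is at most $r\Psi+\Psi/(1-\bar\rho)+n^{-1/2}$. In the variance bound, the factor for $s\le r$ is at most $Cd^{k_s}/n$. Each later factor is at most

$$\bar\rho^2+Cn^{-\epsilon}\log^2n\le(1+\bar\rho^2)/2<1.$$

The variance is therefore at most $C\Psi^2\sum_j(j+2)^2\{(1+\bar\rho^2)/2\}^{\max(j-r,0)}\le C'\Psi^2$.

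*Lower bound.* Take $q=1$ and outcomes in $\{-1,1\}$ that are independent of $X$. The usual two-point argument gives $\mathcal R\ge cn^{-1/2}$. If $\rho\theta_{k_*}<\Psi$, then $\Psi=n^{-1/2}$ and we are done.

Otherwise, let $r\ge1$ be the largest integer with $\rho^r\theta_{k_*}\ge\Psi$. For $s\le r$, let $k_s$ be the smallest $k>k_*$ with $\rho^s\theta_k<\Psi$. Then $\rho^s\theta_{k_s-1}\ge\Psi$ for every $s\le r$. For this sequence, all terms in the maximum in (3) except the last are less than $\Psi$, so the last is at least $\Psi$. Hence every term in the minimum in (4) is at least $\Psi$.

Now replace $r$ by $\min(r,K)$ and each remaining $k_s$ by $\min(k_s,K)$. The remaining terms $\rho^s\theta_{k_s-1}$ do not decrease. If anything has changed, then $\prod_s(d^{k_s}/n)\ge n$, so the last term in (4) is at least $1\ge\Psi$. Proposition 2 gives $\mathcal R\ge c\Psi$. ∎

**Proof of Corollary 1.** Use Proposition 1 with a fixed number $S$ of stages, all of order $K$, and folds of equal size. This gives

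$$\mathcal R\le\rho^{S+1}+C_S\,n^{-1/2}(1+d^K/n)^{S/2}.$$

If $\limsup\tau_n\le1$, the second term vanishes for every $S$, so $\mathcal R\to0$. In part (b) it vanishes for $S=r-1$.

Whenever $d^K\ge n^{1+1/r}$ and $n$ is large, Proposition 2 with $r$ links of order $K$ gives $\mathcal R\ge c\rho^r$. This proves the lower bound in (b) and, along a subsequence, the necessity in (a).

If $\limsup\tau_n<1$, use $O(\log n)$ stages of order $K$ with the fold sizes from the proof of Theorem 1. The same calculation gives $\mathcal R=O(n^{-1/2})$, and the two-point bound matches it. ∎

**Proof of Corollary 2.** Any choice with $r\ge1$ in (3) has last term at least $n^{(\epsilon-1)/2}$. So $\Psi=O(n^{-1/2})$ exactly when the choice $r=0$ achieves that order. A minimizer has $r\le1/\epsilon$, so $\Psi\ge\rho^{1+1/\epsilon}\theta_{k_*}$. Together with the bounds on $\Psi$ in the proof of Theorem 1, this gives the second claim. ∎

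**Proof of Proposition 3.** Use the features of Section A.2 with $r=1$ and $k_1=k_*+1$, and drop the subscript $s$. Put $\delta=\rho/3$ and $\tilde q(h)=1+\delta\tanh h$. Define $Z(a)$, $\pi$ and $\mathcal A$ as before with this $\tilde q$, and take

$$q(x)=\tilde q(h(x))/Z(a),\qquad Y=c_3\theta_{k_*}\nu(X)h(X).$$

Then $|\log q|\le\rho$ and $\mu=0$. For a small constant $c_3$, Assumption 2 holds for every $a\in\mathcal A$.

Draw $a$ from $\pi$ and then draw the sample. The joint law of $a$ and the cells is the law under $\mathbb E_0$ reweighted by $\prod_j\tilde q(h(X_j))$. Given the cells and $h(X_j)$ for $j\ne i$, the variable $h(X_i)$ has the law of $H\sim N(\xi_i,1-v_i)$ reweighted by $\tilde q$. By Gaussian integration by parts, its mean is

$$\xi_i+\delta(1-v_i)\frac{\mathbb E\operatorname{sech}^2H}{\mathbb E\tilde q(H)}\ \ge\ c\delta-C\Delta_i .$$

The inequality holds because the second term is non-negative, and is at least $c\delta$ when $\Delta_i\le1/2$.

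The weights depend only on the cells, are non-negative, and sum to one. Since $\kappa^{-1}\le\nu\le\kappa$,

$$\mathbb E\sum_i\gamma_i\nu(X_i)h(X_i)\ge c\delta-C\,\mathbb E\max_i\Delta_i .$$

Lemma 2 and $1/2\le\tilde q\le3/2$ give $\mathbb E\Delta_i^l\le C_ln^{-\epsilon l/2}$. Hence $\mathbb E\max_i\Delta_i\le C_ln^{1/l-\epsilon/2}$, which is $o(\delta)$ for $l>4/\epsilon$.

The contribution of $\mathcal A^c$ to the left side is at most $\kappa\,\mathbb E_\pi[|a|\mathbf 1_{\mathcal A^c}]\le\kappa3^n\sqrt p\,e^{-p/4}=o(\delta)$. So some $a\in\mathcal A$ has bias at least $c\rho\theta_{k_*}$. ∎

**Binary outcomes.** Suppose $\theta_k\ge n^{-1/2}$ for $k<d$, and fix $\eta\in(0,1)$. In the hard instances used for Theorem 1, replace $Y$ by a random sign whose mean given $(X,Y)$ is $n^{-\eta}Y$ truncated to $[-1,1]$. This cannot increase total variation distance.

By (6) and Lemma 1(ii), $Y$ has bounded moments of every order, uniformly over $a\in\mathcal A$. The new cell means therefore differ from $n^{-\eta}f$ by $o(n^{-2})$ in $L^2(P)$. Assumption 2 still holds, and the two population means remain at least $cn^{-\eta}\Psi$ apart. The minimax error for binary outcomes is thus at least $c'n^{-\eta}\Psi$. ∎
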